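\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PFM}{\textsc{Proportionally Fair Matching}}

\begin{document}

\title{Proportionally Fair Matching by Peeling\\ Maximum Rainbow Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matching in a graph with $\ell$ edge colors is proportionally fair if each color accounts for a fraction between $\alpha$ and $\beta$ of its edges. The main theorem of Bandyapadhyay, Fomin, Inamdar and Simonov (2023) states that, for $\alpha>0$, a matching of size at least $\OPT/(4\ell)$ that meets these bounds up to a factor of $1+4\ell/\OPT$ can be found in $2^\ell n^{O(1)}$ time. We give a simpler proof. We repeatedly remove a maximum rainbow matching from the graph, and a single counting inequality then yields both fairness bounds. The size guarantee and the running time bound are unchanged, and the bounds $\alpha$ and $\beta$ are met exactly. This also answers a question of the same authors.
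\end{abstract}

\section{Introduction}

When a matching assigns resources to people, one may want every group to be represented and no group to dominate. Chierichetti et al.~\cite{CKLV} modeled this by coloring the edges with the groups and requiring the fraction of each color in the matching to lie in an interval $[\alpha,\beta]$. The \PFM{} problem asks for a largest such matching. For two colors, they obtained a constant-factor approximation in polynomial time.

Bandyapadhyay et al.~\cite{BFIS} took up the case of $\ell$ colors. Their main result \cite[Theorem~2]{BFIS} is a $2^\ell n^{O(1)}$-time $1/(4\ell)$-approximation for $\alpha>0$ that may violate the fairness bounds by a factor of $1+4\ell/\OPT$. Their algorithm guesses $\OPT$ and computes one \emph{rainbow} matching, that is, a matching with no repeated color, containing all the colors. It then cycles through the colors greedily until it has $\lceil\OPT/(4\ell)\rceil$ edges. The analysis follows each color through this process and compares it with the rarest color of an optimum, using three lemmas and two corollaries. Since the process can stop in the middle of a cycle, rounding errors have to be carried along. This suggests a question. \emph{Can the edges be peeled off so that no such errors arise?}

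\subsection{Our results and contributions}

We show that it suffices to take a \emph{maximum} rainbow matching in every round and to stop only between rounds.

\begin{itemize}
\item We reprove \cite[Theorem~2]{BFIS} from one observation and one short lemma. The observation says that a round is at least as large as the number of colors in which the optimum must still have an available edge. We never need to know which colors the round picks, and the algorithm does not guess $\OPT$.
\item The proof gives violation factor $1$. We thus obtain the true $O(\ell)$-approximation asked for in \cite[Section~7]{BFIS}, a question that to our knowledge was still open.
\end{itemize}

The proof is in Section~\ref{sec:main}. Its only subroutine is the rainbow matching algorithm of Gupta et al.~\cite{GRSZ}, which is also used in \cite{BFIS}. We call it in every round, at a cost of at most a factor of $n$. This subroutine is randomized, so the algorithm of \cite{BFIS} and ours are both randomized. To keep the paper self-contained, Appendix~\ref{app} proves the form of it that we need.

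\subsection{Related work}

Two ideas in our proof come from \cite{BFIS}: building the solution from successive rainbow matchings, and noting that each of them blocks at most $2\ell$ edges of an optimum. What is new is the use of maximum rainbow matchings throughout, and the counting argument that this permits. We do not revisit the other results of that paper, which concern the case $\alpha=0$, exact algorithms and hardness.

Our proof also avoids a faulty step in the arXiv version of \cite{BFIS}. The calculation for Corollary~2 there yields the factor $1+4\ell/\OPT_{c^*}$, where $\OPT_{c^*}$ counts the edges of the rarest color in the optimum, rather than $1+4\ell/\OPT$. For example, take $48$ disjoint edges, $16$ in each of three colors, with $\alpha=\beta=1/3$. The run with the correct guess selects $4$ edges, so some color has fraction $1/2$, while the corollary allows only $5/12$. The statement of their theorem is nevertheless true, as it follows from Theorem~\ref{thm:main} below.

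Other work concerns bipartite graphs. Duppala et al.~\cite{DGLMS} round a linear program to obtain half the optimum weight in expectation. For $\alpha>0$, their fairness bounds hold approximately, with a probability that depends on the fractional mass of each color. Balasubramanian et al.~\cite{BKV} round a fractional matching with an additive loss of $O(\log |E|)$ per color. Both run in polynomial time, but their guarantees allow a rare color to vanish, so they do not imply the theorem considered here. Louis et al.~\cite{LNNS} use greedy hypergraph matching for a many-to-one problem with proportionality constraints.

\section{Preliminaries}

The input is an $n$-vertex graph $G=(V,E)$, a partition of $E$ into color classes $E_c$ for $c\in C=\{1,\ldots,\ell\}$, and numbers $0<\alpha\le\beta\le1$. We write $V(M)$ for the set of vertices covered by a matching $M$.

\begin{definition}
A nonempty matching $M$ is \emph{$(\alpha,\beta)$-balanced}, or simply \emph{balanced}, if $\alpha|M|\le|M\cap E_c|\le\beta|M|$ for all $c\in C$.
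\end{definition}

We assume that a balanced matching exists; otherwise our algorithm reports that it found none. Fix a largest one, $M^*$, and put $\OPT=|M^*|$ and $\OPT_c=|M^*\cap E_c|$. Since $\alpha>0$, every $\OPT_c$ is positive, and in particular $\ell\le n$. The fractions $\OPT_c/\OPT$ lie in $[\alpha,\beta]$, hence so does their average $1/\ell$. Thus \emph{a nonempty matching with equally many edges of every color is balanced}.

In the terminology of \cite{BFIS}, a $(\gamma,\Delta)$-approximation algorithm returns at least $\gamma\cdot\OPT$ disjoint edges among which the fraction of each color lies in $[\alpha/\Delta,\beta\Delta]$. Our subroutine is the following consequence of \cite{GRSZ}.

\begin{theorem}\label{thm:rainbow}
Given a subgraph of $G$ with at least one edge, a randomized algorithm finds in $2^\ell n^{O(1)}$ time a nonempty rainbow matching of this subgraph, which has maximum size with probability at least $1-4^{-n}$.
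\end{theorem}

\section{A $(\frac{1}{4\ell},1)$-Approximation for \PFM}\label{sec:main}

We build matchings $\emptyset=M_0\subset M_1\subset M_2\subset\cdots$ in rounds numbered from $0$.

\medskip\noindent\textbf{Round $i$.} Compute a maximum rainbow matching $R_i$ of $G-V(M_i)$ by Theorem~\ref{thm:rainbow}, and set $M_{i+1}=M_i\cup R_i$.

\medskip\noindent\textbf{The Algorithm.} Perform rounds until $G-V(M_i)$ has no edges. Return the largest balanced matching among $M_1,M_2,\ldots$

\subsection{The Analysis}

Assume for now that every call to Theorem~\ref{thm:rainbow} succeeds.

\begin{observation}\label{obs:round}
In every round $i$, we have $|R_i|\ge|\{c\in C:\OPT_c>2\ell i\}|$.
\end{observation}

\begin{proof}
The matching $M_i$ covers at most $2\ell i$ vertices, so it touches at most $2\ell i$ edges of $M^*$. For each color $c$ with $\OPT_c>2\ell i$, choose an untouched edge of $M^*$ of that color. The chosen edges form a rainbow matching of $G-V(M_i)$.
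\end{proof}

This inequality keeps the solution balanced for as long as it is small.

\begin{lemma}\label{lem:balanced}
If $r\ge1$ and $|M_r|<\OPT/(2\ell)$, then $M_r$ is balanced.
\end{lemma}

\begin{proof}
Let $m=|M_r|$, and scale the optimum down to size $m$ by setting $q_c=m\cdot\OPT_c/\OPT$. Then $\alpha m\le q_c\le\beta m$ and $\sum_c q_c=m$. The hypothesis gives $\OPT_c>2\ell q_c$, so by Observation~\ref{obs:round},
\begin{equation}\label{eq:key}
|R_i|\ \ge\ |\{c\in C: q_c\ge i\}|\qquad\text{for }0\le i<r.
\end{equation}

\emph{Lower bound.} If $R_0,\ldots,R_{r-1}$ all have size $\ell$, then $M_r$ has $r$ edges of every color and is balanced. Otherwise, let $i<r$ be the first index with $|R_i|<\ell$. By \eqref{eq:key}, some $q_c$ is less than $i$, so $i>\alpha m$. Every color occurs in each of $R_0,\ldots,R_{i-1}$, and hence more than $\alpha m$ times in $M_r$.

\emph{Upper bound.} Every color occurs at most $r$ times in $M_r$, so it suffices to show that $r\le\beta m$. If not, then $q_c<r$ for all $c$. Sum \eqref{eq:key} over $i$. Color $c$ is counted for $i=0,\ldots,\lfloor q_c\rfloor$, which gives the contradiction
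\[
m=\sum_{i=0}^{r-1}|R_i|\ \ge\ \sum_{c\in C}\bigl(\lfloor q_c\rfloor+1\bigr)\ >\ \sum_{c\in C}q_c=m.\qedhere
\]
\end{proof}

It remains to pick the right round.

\begin{theorem}\label{thm:main}
For $\alpha>0$, the algorithm runs in $2^\ell n^{O(1)}$ time and, with probability at least $1-2^{-n}$, returns an $(\alpha,\beta)$-balanced matching of size at least $\OPT/(4\ell)$. In particular, it is a $(1/(4\ell),\,1+4\ell/\OPT)$-approximation algorithm for \PFM.
\end{theorem}

\begin{proof}
There are at most $n/2$ rounds. This gives the running time, and shows that all calls to Theorem~\ref{thm:rainbow} succeed with probability at least $1-2^{-n}$. Suppose they do.

The last matching built is maximal in $G$, so it has at least $\OPT/2$ edges. Hence there is a first index $r\ge1$ with $|M_r|\ge\OPT/(4\ell)$, and it suffices to show that $M_r$ is balanced. By Observation~\ref{obs:round}, $M_1=R_0$ has one edge of every color, which settles the case $r=1$. If $r\ge2$, then $|R_{r-1}|\le\ell=|M_1|\le|M_{r-1}|$. Therefore $|M_r|\le2|M_{r-1}|<\OPT/(2\ell)$, and Lemma~\ref{lem:balanced} applies.
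\end{proof}

\section{Conclusions}

Peeling maximum rainbow matchings gives the approximation theorem of \cite{BFIS} with a short proof and with no violation of the fairness bounds. The factor $\ell$ is lost in Observation~\ref{obs:round}, where all the edges of $M^*$ blocked by a round may have the same color. Our argument does not address the other question of \cite{BFIS}, which asks for an $o(\ell)$-approximation.

\appendix
\section{Finding a Maximum Rainbow Matching}\label{app}

Nothing in this appendix is new. The proof combines the determinant test for perfect matchings of Tutte and Lov\'asz~\cite{Tutte,Lovasz} with inclusion--exclusion, as in Bj\"orklund~\cite{Bjorklund}. Koana et al.~\cite[Section~2.1]{KKO} give essentially this argument for a more general problem. We use the Schwartz--Zippel lemma~\cite{Schwartz,Zippel}: a nonzero polynomial of total degree at most $d$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$.

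\begin{proof}[Proof of Theorem~\ref{thm:rainbow}]
We first test whether the given subgraph has a rainbow matching of size $k\le\ell$. Add $\ell-k$ disjoint stars on new vertices, each with one edge of every color. The question becomes whether the resulting graph, with $N=O(n^2)$ vertices, has a rainbow matching of size $\ell$. If $N<2\ell$, it does not. Otherwise, add $N-2\ell$ further vertices, each joined to all $N$ old ones by uncolored edges, and call this graph $H$. The colored parts of the perfect matchings of $H$ are exactly the matchings consisting of $\ell$ colored edges. So we seek a perfect matching of $H$ that uses every color.

Work over a field $\mathbb F$ of characteristic $2$ with $4N\le|\mathbb F|<8N$, and take a variable $x_e$ for each edge of $H$. For $S\subseteq C$, let $A_S$ be the symmetric matrix whose $(u,v)$ entry is $x_{uv}$ if $uv$ is an edge that is uncolored or has its color in $S$, and $0$ otherwise. In $\det A_S$, the terms of a permutation and its inverse cancel unless the two permutations coincide, and permutations with a fixed point contribute $0$. Hence $\det A_S$ is the sum of $\prod_{e\in P}x_e^2$ over the perfect matchings $P$ of $H$ whose colors all lie in $S$. In
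\[
Q=\sum_{S\subseteq C}\det A_S,
\]
a perfect matching with $j$ distinct colors is counted $2^{\ell-j}$ times, so it survives exactly when $j=\ell$. Distinct matchings give distinct monomials. Thus $Q\ne0$ if and only if the answer is yes. As $Q$ has degree at most $2N$, a random evaluation, which costs $2^\ell$ determinants, detects this with probability at least $1/2$ and has no false positives. Repeat it $5n$ times.

Use this test to find the largest feasible $k$. Then go through the edges, deleting each one whose removal leaves a rainbow matching of size $k$. There are at most $2n^2$ tests, so all are correct with probability at least $1-2n^2 2^{-5n}\ge1-4^{-n}$, and in that case the remaining edges form a maximum rainbow matching. If the procedure does not end with a nonempty rainbow matching, return any single edge of the given subgraph.
\end{proof}

\end{document}
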